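\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\exc}{\operatorname{exc}}

\title{Multiple Robustness with More Candidate Models\\ than Observed Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple robust (MR) estimator of Li et al.\ evaluates a recommendation model consistently if some linear combination of the candidate inverse propensities, or of the candidate imputed errors, is accurate. Their guarantee treats the number of candidates as fixed and gives no rate. We determine how many candidates can be used when nothing is assumed about the candidates themselves. Suppose there are $n$ user-item pairs and $d$ candidates, and all propensities lie within a constant factor of a known level $N/n$. We propose a layered multiple robust (LMR) estimator that is consistent whenever $N\to\infty$, $d=o(n)$ and $d\le N^{1+o(1)}$, and we prove that these conditions are necessary for uniform consistency. Thus the candidates may far outnumber the observed ratings. For $d\le N$, the minimax error has order $N^{-1/2}+d/n+(d/N)\exp(-\Theta(\sqrt{\log N}))$. When no combination is accurate, LMR pays only an additional product of two approximation errors. We also show that exact unbiasedness is impossible in this model.
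\end{abstract}

\section{Introduction}
A recommender system (RS) observes ratings for a small and unrepresentative set of user-item pairs. The average prediction error on these pairs is therefore a biased measure of a model's quality. The usual corrections impute the missing errors \citep{steck}, weight the observed errors by inverse propensities \citep{schnabel}, or combine both in a doubly robust (DR) estimator \citep{wang}. \citet{li} introduced an MR estimator for RS, which regresses the observed errors on $J$ candidate inverse propensities and $K$ candidate imputed errors. Their main result (Theorem 1) states that it is consistent if a linear combination within either family is accurate.

This condition becomes more plausible as candidates are added. For example, letting every user have separate combination weights amounts to multiplying the number of candidates by the number of users. However, the MR guarantee does not describe the cost of a large $d=J+K$. Once $d$ exceeds the number of observed ratings, the regression does not even have a unique solution. Higher-order corrections allow a growing dimension, but their analyses impose regularity conditions on the regressors. Here the regressors are outputs of trained models, which may be nearly collinear or extremely large on a few pairs.

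In this paper, we propose the LMR estimator and prove a finite-sample error bound that holds for \emph{every} collection of candidates. A lower bound shows that the rate is optimal in the worst case, up to multiplicative constants and the constant in one exponent. Together they give an exact condition for uniform consistency. On sparse data, this condition allows the number of candidates to exceed the number of observed ratings by more than any power of its logarithm. The main tool is a gradient iteration that uses the random observations only below a threshold and a deterministic correction above it. The iterates may be dominated by noise, but their systematic error decays geometrically, and the noise averages out in the final estimate.

\section{Related Work}
\textbf{Debiasing in Recommendation.} We use the finite-population formulation of \citet{schnabel} and \citet{wang}, and the two accuracy conditions of \citet{li}. Since ratings are sparse, we let the propensities tend to zero. \citet{zhang} studied DR estimation in this regime for independent and identically distributed (i.i.d.) data.

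\smallskip\noindent
\textbf{Multiple Robustness in Growing Dimension.} MR estimators with a fixed number of models were developed by \citet{han} and \citet{chan}. Higher-order influence functions \citep{robins} allow more regressors than samples, given a sufficiently good estimate of the design density. Without such an estimate, \citet{liu17} and \citet{liu26} obtain root-$n$ inference from $n$ i.i.d.\ samples for $d\lesssim n/\log^3 n$. They assume leverages of order $d/n$ and a projection that is bounded in the supremum norm. For generic function classes, \citet{gu26a} and \citet{gu26b} reduce the cost of learning to the squared stochastic error, which for a linear class is the dimension divided by the sample size. Our bound needs no design conditions, and its dimension-dependent terms are $o(d/N)$ whenever $N\to\infty$ and $N/n\to0$.

\smallskip\noindent
\textbf{Estimation with Fewer Samples than Parameters.} The closest precedents for our threshold concern special designs. \citet{kong} use polynomial approximation of an inverse covariance matrix to estimate explained variance from a sublinear sample, under moment conditions on i.i.d.\ features. For treatment effects with one i.i.d.\ discrete covariate taking $d$ values, \citet{zeng} and \citet{tan} show that consistency is possible exactly when $d=o(n\log n)$. Our sampling model is different, and our upper bound covers arbitrary linear spans. Our lower bound uses moment matching as in \citet{wu} and \citet{zeng}. The other borrowed tools are credited where they are used.

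\section{The Proposed Method}

\subsection{Problem Definition and Preliminary}
Let $\cD$ be the set of $n$ user-item pairs, indexed by a single letter $i$. Pair $i$ has a prediction error $e_i\in[0,1]$ and an observation indicator $o_i\sim\mathrm{Bernoulli}(p_i)$. We observe $(o_i,o_ie_i)_{i\in\cD}$ and wish to estimate
\[
\cE_{ideal}=\frac1n\sum_{i\in\cD}e_i .
\]
The errors may be fixed, as in \citet{li}, or random. All the variables $o_i,e_i$ are mutually independent, and $\mu_i=\E e_i$. For known $\rho>0$ and $\Gamma>1$, we assume
\begin{equation}\label{overlap}
\rho\le p_i\le\Gamma\rho\le1\qquad(i\in\cD).
\end{equation}
The usual positivity condition $p_i\ge1/\Gamma$ is the case $\rho=1/\Gamma$. Sparse data correspond to small $\rho$.

The $J\ge1$ propensity models $\hat p^j$ and the $K\ge0$ imputation models $\hat m^k$ are fixed, for instance by training on separate data, and are known on all of $\cD$. Put $d=J+K$ and
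\[
v_i=(1/\hat p_i^1,\dots,1/\hat p_i^J,\hat m_i^1,\dots,\hat m_i^K)^T,\qquad
V=\{(v_i^Tx)_{i\in\cD}:x\in\mathbb R^d\}.
\]
The accuracy conditions are:
\begin{itemize}
\item[(a)] $(1/p_i)_{i\in\cD}$ is a linear combination of the $J$ inverse propensities;
\item[(b)] $(\mu_i)_{i\in\cD}$ is a linear combination of the $K$ imputed errors.
\end{itemize}

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$. Let $\omega_i=o_i/\rho$ and $q_i=\E\omega_i\in[1,\Gamma]$. With $V_1=V\cap[-1,1]^{\cD}$, define the approximation errors
\[
\delta_p=n^{-1/2}\min_{g\in V_1}|1/q-g|,\qquad \delta_e=n^{-1/2}\min_{g\in V_1}|\mu-g|,
\]
where $1/q$ is taken entrywise. Condition (a) gives $\delta_p=0$, and (b) gives $\delta_e=0$.

Let $N=n\rho$. The expected number of observed ratings lies between $N$ and $\Gamma N$. Throughout, $N\ge3$ and $d\le n$. Set
\[
L=\log N,\qquad t_0=\max\{0,\log(d/N)\},\qquad H=\frac{L}{\sqrt L+t_0},\qquad
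\psi_c=\min\Big\{1,\frac dN\Big\}\exp(-cH).
\]
Note that $H\le\sqrt L$, with equality when $d\le N$. The letters $c,C$ denote positive constants that depend only on $\Gamma$ and may change from line to line.

We use two published results.
\begin{itemize}
\item \citet[Corollary 1.5]{mss}: if $\sum_iu_iu_i^T=I$ and $|u_i|^2\le\delta$, the indices can be split into two sets, on each of which $\sum u_iu_i^T\preceq(1/\sqrt2+\sqrt\delta)^2I$.
\item \citet{freedman}: if $X$ is a sum of martingale differences bounded in absolute value by $b$, whose conditional variances sum to at most $w$, then $\PP(|X|\ge\sqrt{2wt}+bt)\le2\exp(-t)$ for $t>0$.
\end{itemize}

\subsection{Layered Multiple Robust Estimator}
We divide $\cD$ into weighted layers with controlled leverage, and divide each layer into folds with comparable Gram matrices. Neither step uses the observations. The first lemma is a form of the reweighting theorem of \citet{cohen}, and the second uses the repeated halving of \citet{nou}.

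\begin{lemma}[Reweighting]\label{reweight}
For $w\in[0,1]^{\cD}$ and $\alpha>0$, there is $s$ with $0\le s\le w$ that differs from $w$ in at most $d/\alpha$ coordinates and satisfies
\begin{equation}\label{leverage}
s_iv_iv_i^T\preceq\alpha A(s)\quad\text{for all }i,\qquad\text{where } A(s)=\sum_js_jv_jv_j^T .
\end{equation}
\end{lemma}
\begin{proof}
For $\epsilon>0$, let $l_i(s)=s_iv_i^T(A(s)+\epsilon I)^{-1}v_i$. Maximize $\sum_is_i$ over the nonempty compact set where $0\le s\le w$ and all $l_i(s)\le\alpha$. Increasing $s_i$ cannot increase $l_j$ for $j\ne i$. Hence, at a maximizer, $s_i<w_i$ implies $l_i(s)=\alpha$. Since $\sum_il_i(s)\le d$, there are at most $d/\alpha$ such indices. The constraints are equivalent to $s_iv_iv_i^T\preceq\alpha(A(s)+\epsilon I)$, so any limit point of the maximizers as $\epsilon\to0$ has the required properties.
\end{proof}

\begin{lemma}[Balanced Folds]\label{folds}
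Suppose $\sum_iu_iu_i^T=I$ and $|u_i|^2\le\alpha$. If $B$ is a power of two and $B\alpha\le1/800$, the indices can be partitioned into $B$ folds $F$, each satisfying
\begin{equation}\label{balance}
\frac1{2B}I\preceq\sum_{i\in F}u_iu_i^T\preceq\frac2BI .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that after $j<\log_2B$ halvings, a part has Gram matrix $A$ with $I/2\preceq2^jA\preceq2I$. Apply the result of \citet{mss} to its vectors $A^{-1/2}u_i$, with $\delta=2^{j+1}\alpha\le1/800$. The Gram matrices of the two halves sum to $A$, so each lies between $(1-\epsilon_j)A/2$ and $(1+\epsilon_j)A/2$, where $\epsilon_j=4\sqrt{2^{j+1}\alpha}$. We have $\sum_j\epsilon_j\le14\sqrt{B\alpha}\le1/2$. Thus all partial products of the $1-\epsilon_j$ are at least $1/2$, and those of the $1+\epsilon_j$ are at most $2$. This completes the induction.
\end{proof}

\noindent\textbf{Layers.} Start with $w\equiv1$. For $\ell=0,1,\dots$, apply Lemma \ref{reweight} with $\alpha_\ell=2^\ell d/n$, call the result $s^\ell$, and subtract it from $w$. After step $\ell$, at most $2^{-\ell}n$ coordinates of $w$ are nonzero. The process therefore ends, and the supports $S_\ell$ of the layers satisfy
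\begin{equation}\label{layers}
\sum_\ell s_i^\ell=1,\qquad |S_\ell|\le2^{1-\ell}n=2d/\alpha_\ell .
\end{equation}

Fix a nonempty layer, drop the index $\ell$, and put $a_i=\sqrt{s_i}$. For $i\in S$, let $u_i=a_iA(s)^{-1/2}v_i$, working in the range of $A(s)$. Then $\sum_{i\in S}u_iu_i^T=I$, and $|u_i|^2\le\alpha$ by \eqref{leverage}. For every $g\in V$, there is an $x$ with $u_i^Tx=a_ig_i$ for all $i\in S$.

Let $R\ge2$ be the largest power of two such that
\begin{equation}\label{chooseR}
3200R\alpha\le1,\qquad R\le16\Gamma L,\qquad M^R\le N^{1/20},\quad\text{where }M=\max\{1,504R\alpha L/\rho\}.
\end{equation}
If there is none, set $R=0$ and let the layer contribute zero. Otherwise, use Lemma \ref{folds} to form $B=4R$ folds, and collect them into four groups $G_1,\dots,G_4$ of $R$ folds each.

\smallskip\noindent\textbf{Thresholded iteration.} Let $\eta=B/(2\Gamma)$ and $\tau_k=2M^{k-1}$. The largest threshold used is $\tau=2M^R\le2N^{1/20}$. Define
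\[
\clip_k(t)=\max\{-\tau_k,\min\{t,\tau_k\}\},\qquad \exc_k(t)=t-\clip_k(t).
\]
Both functions are nondecreasing and $1$-Lipschitz. A \emph{run} on a group has one of two types, each with an observable response $b_i$ and a target $f_i$:
\[
\text{type }p:\quad b_i=a_i,\ \ f_i=a_i/q_i;\qquad\qquad
\text{type }e:\quad b_i=\omega_ia_ie_i,\ \ f_i=a_i\mu_i .
\]
In both cases $\E b_i=q_if_i$. The run visits the folds of its group in an independent, uniformly random order $F_1,\dots,F_R$. Starting from $x_0=0$, it computes
\begin{equation}\label{update}
x_k=x_{k-1}-\eta\sum_{i\in F_k}u_i\big\{\omega_i\clip_k(u_i^Tx_{k-1})+\exc_k(u_i^Tx_{k-1})-b_i\big\}
\end{equation}
and returns
\begin{equation}\label{output}
\hat f_i=\frac2R\sum_{R/2<k\le R}\clip_{k+1}(u_i^Tx_k),\qquad i\in S.
\end{equation}
Without thresholds, \eqref{update} is stochastic gradient descent for least squares (type $e$) or for the density-ratio loss of \citet{kanamori} (type $p$). Clipping limits the noise, and the term $\exc_k$ restores the contraction that clipping alone would lose. The averaging in \eqref{output} follows \citet{polyak}. Algorithm \ref{alg} fits the two types on different groups, as in \citet{newey}, and combines them on a third.

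\begin{algorithm}[t]
\caption{Layered Multiple Robust Estimation}\label{alg}
\KwIn{candidates $(v_i)$, observations $(o_i,o_ie_i)$, and $\rho,\Gamma$}
Construct the layers $s^\ell$\;
\For{each nonempty layer $\ell$ with $R\ge2$ in \eqref{chooseR}}{
Form the groups $G_1,\dots,G_4$, with indices taken modulo $4$\;
\For{$j=1,\dots,4$}{
Obtain $\hat f^p$ from a type $p$ run on $G_{j+1}$, and $\hat f^e$ from a type $e$ run on $G_{j+2}$\;
$T_{\ell,j}\gets\sum_{i\in G_j}\{a_i\hat f_i^e+\omega_i\hat f_i^p(a_ie_i-\hat f_i^e)\}$\;
}}
\KwOut{$\cE_{LMR}=n^{-1}\sum_{\ell,j}T_{\ell,j}$, where $T_{\ell,j}=0$ for all other layers}
\end{algorithm}

\begin{theorem}[Finite-Sample Multiple Robustness]\label{upper}
Under \eqref{overlap}, for every collection of candidates,
\[
\|\cE_{LMR}-\cE_{ideal}\|\le C\Big(\delta_p\delta_e+\frac1{\sqrt N}+\frac dn+\psi_c\Big).
\]
The first term vanishes if either (a) or (b) holds. The estimator does not need to know which.
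\end{theorem}

We analyze one run, then one layer, and finally the sum over layers. For a fixed layer and type, let $g^\circ\in V_1$ attain the corresponding minimum $\delta_p$ or $\delta_e$. Put
\[
g_i=a_ig_i^\circ,\qquad \Delta=\Big(\sum_{i\in S}(f_i-g_i)^2\Big)^{1/2}\le2\sqrt{|S|},\qquad
\varepsilon=\exp\Big(-\frac R{8\Gamma}\Big)+\frac1N .
\]
We write $\Delta_p,\Delta_e$ when the type matters.

\begin{lemma}[Error of a Run]\label{run}
For $R\ge2$, we have $\hat f_i-f_i=u_i^T\bar z+r_i$ for $i\in S$, where the only randomness in $\bar z$ and $r$ is the data and fold order of the run, and
\[
\|h^T\bar z\|\le C\tau|h|/\sqrt\rho\quad\text{for every fixed }h,\qquad
\|r\|\le C\big(\Delta+\varepsilon\sqrt{|S|}\big).
\]
\end{lemma}
\begin{proof}
Choose $x^*$ with $u_i^Tx^*=g_i$, so that $|x^*|\le\sqrt{|S|}$. Let $\kappa=1-1/(4\Gamma)$. By \eqref{balance},
\begin{equation}\label{contract}
0\preceq I-\eta\sum_{i\in F_k}c_iu_iu_i^T\preceq\kappa I\qquad\text{whenever all }c_i\in[1,\Gamma].
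\end{equation}
Write $Q_k$ for this matrix when $c_i=q_i$. In Steps 1 and 2 we condition on the fold order, which makes the $Q_k$ deterministic.

\emph{Step 1: the noise.} For $i\in F_k$, let
\[
\zeta_i=(\omega_i-q_i)\clip_k(u_i^Tx_{k-1})-(b_i-q_if_i).
\]
Reveal the pairs one at a time, fold by fold. For either type, $\zeta_i$ is the conditionally centered version of $\omega_i$ times a variable bounded by $\tau_k+1$. Hence the $\zeta_i$ are martingale differences, with absolute value at most $2(\tau_k+1)/\rho$ and conditional variance at most $\Gamma(\tau_k+1)^2/\rho$. For deterministic vectors $h_j$, \eqref{balance} shows that the conditional variances in $\eta\sum_{j\le k}\sum_{i\in F_j}(h_j^Tu_i)\zeta_i$ sum to at most
\begin{equation}\label{variance}
\frac{B(\tau_k+1)^2}{2\Gamma\rho}\sum_{j\le k}|h_j|^2 .
\end{equation}
Define
\[
z_0=0,\qquad z_k=Q_kz_{k-1}-\eta\sum_{i\in F_k}u_i\zeta_i,\qquad \bar z=\frac2R\sum_{R/2<k\le R}z_k .
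\]
Then $h^Tz_k$ is a sum of the above form with $|h_j|\le\kappa^{k-j}|h|$. Consequently $h^T\bar z$ has this form with $k=R$ and $|h_j|\le8\Gamma|h|/R$. Since $B=4R$, \eqref{variance} gives $\E(h^T\bar z)^2\le128\Gamma(\tau+1)^2|h|^2/\rho$. This is the first bound.

\emph{Step 2: the noise rarely reaches the next threshold.} Let $\sigma=B\alpha/\rho$, so that $M=\max\{1,126\sigma L\}$. Fix $i\in S$ and $1\le k\le R$. The martingale sum $u_i^Tz_k$ has increments bounded by $\sigma(\tau_k+1)$. By \eqref{variance}, its conditional variances sum to at most $2\sigma(\tau_k+1)^2$. Apply Freedman's inequality with $t=3\lambda L$, where $\lambda\ge1$. Using $2\sqrt y\le1/6+6y$, the deviation in that inequality is at most
\[
\lambda(\tau_k+1)\big(2\sqrt{3\sigma L}+3\sigma L\big)
\le\lambda\,\frac{3\tau_k}2\Big(\frac16+21\sigma L\Big)\le\frac{\lambda\tau_{k+1}}2 .
\]
Thus $\PP(|u_i^Tz_k|\ge\lambda\tau_{k+1}/2)\le2N^{-3\lambda}$.

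For $0\le k\le R$, put $\chi_{i,k}=\exc_{k+1}(g_i+u_i^Tz_k)$, so that $\chi_{i,0}=0$. As $|g_i|\le1\le\tau_{k+1}/2$, we have $|\chi_{i,k}|\le(|u_i^Tz_k|-\tau_{k+1}/2)_+$. Integrating the tail bound gives
\begin{equation}\label{tail}
\E\chi_{i,k}^2\le\tau_{k+1}^2\int_1^\infty(\lambda-1)N^{-3\lambda}\,d\lambda
=\frac{\tau_{k+1}^2}{9L^2N^3}\le N^{-2}.
\end{equation}

\emph{Step 3: the remaining error contracts.} Since $\clip_k(t)=t-\exc_k(t)$, the update \eqref{update} can be written as
\[
x_k-x^*=Q_k(x_{k-1}-x^*)+\eta\sum_{i\in F_k}u_i\big\{(q_i-1)\exc_k(u_i^Tx_{k-1})+q_i(f_i-g_i)-\zeta_i\big\}.
\]
Let $y_k=x_k-x^*-z_k$. Because $\exc_k$ is nondecreasing and $1$-Lipschitz, there are random $\theta_i\in[0,1]$ with $\exc_k(u_i^Tx_{k-1})=\chi_{i,k-1}+\theta_iu_i^Ty_{k-1}$. Subtracting the recursion for $z_k$ yields
\[
y_k=\Big(I-\eta\sum_{i\in F_k}\{q_i-\theta_i(q_i-1)\}u_iu_i^T\Big)y_{k-1}
+\eta\sum_{i\in F_k}u_i\big\{(q_i-1)\chi_{i,k-1}+q_i(f_i-g_i)\big\}.
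\]
The coefficients $q_i-\theta_i(q_i-1)$ lie in $[1,\Gamma]$, so \eqref{contract} applies for every realization. By \eqref{balance}, the last term has Euclidean norm at most
\[
\sqrt{2R}\,\Big(\sum_{i\in F_k}(|\chi_{i,k-1}|+|f_i-g_i|)^2\Big)^{1/2}.
\]
Now average over the fold order. Each $i$ belongs to $F_k$ with probability at most $1/R$, and \eqref{tail} holds for every order. Hence $\|y_k\|\le\kappa\|y_{k-1}\|+\sqrt2(\Delta+\sqrt{|S|}/N)$. Since $y_0=-x^*$,
\begin{equation}\label{signal}
\|y_k\|\le\kappa^k\sqrt{|S|}+4\sqrt2\,\Gamma\big(\Delta+\sqrt{|S|}/N\big).
\end{equation}
Finally, the Lipschitz property of $\clip_{k+1}$ gives
\[
|\clip_{k+1}(u_i^Tx_k)-f_i-u_i^Tz_k|\le|u_i^Ty_k|+|\chi_{i,k}|+|f_i-g_i|.
\]
Average over $R/2<k\le R$ and use $\sum_{i\in S}u_iu_i^T=I$, \eqref{tail}, \eqref{signal} and $\kappa^{R/2}\le\exp(-R/(8\Gamma))$. This gives the bound on $r$.
\end{proof}

\begin{lemma}[Error of a Layer]\label{layer}
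For every layer,
\[
\Big\|\sum_{j=1}^4T_{\ell,j}-\sum_is_i\mu_i\Big\|\le C\Big(\Delta_p\Delta_e+\varepsilon|S|+\tau^2\sqrt{|S|/\rho}\Big).
\]
\end{lemma}
\begin{proof}
If $R=0$, then $\varepsilon\ge1$ and the claim is immediate. Otherwise, fix $j$ and condition on the two runs used in $T_{\ell,j}$. They are independent of each other and of the data in $G_j$. Their outputs are bounded by $\tau$, so the conditional variance of $T_{\ell,j}$ is at most $\Gamma\tau^2(\tau+1)^2|S|/\rho$.

Since $a_i=q_if_i^p$ and $s_i\mu_i=a_if_i^e$, the difference between $\sum_{i\in G_j}s_i\mu_i$ and the conditional mean of $T_{\ell,j}$ is
\[
\sum_{i\in G_j}q_i(\hat f_i^p-f_i^p)(\hat f_i^e-f_i^e)
=h_1^T\bar z^p+h_2^T\bar z^e+\sum_{i\in G_j}q_ir_i^pr_i^e,
\]
where $h_1=\sum_{i\in G_j}q_i(\hat f_i^e-f_i^e)u_i$ and $h_2=\sum_{i\in G_j}q_ir_i^pu_i$. The vector $h_1$ is independent of $\bar z^p$, and $|h_1|\le\Gamma(\tau+1)\sqrt{|S|}$. The vector $h_2$ is independent of $\bar z^e$, and $\|h_2\|\le\Gamma\|r^p\|\le C\sqrt{|S|}$. By Lemma \ref{run}, the first two terms have $L_2$ norm at most $C\tau^2\sqrt{|S|/\rho}$. By Cauchy--Schwarz and independence, the third has $L_2$ norm at most
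\[
\Gamma\|r^p\|\|r^e\|\le C(\Delta_p\Delta_e+\varepsilon|S|).
\]
Summing over the four groups proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Independence gives $\|\cE_{ideal}-n^{-1}\sum_i\mu_i\|\le n^{-1/2}\le N^{-1/2}$. It remains to sum the bounds of Lemma \ref{layer} and divide by $n$. By \eqref{layers}, the squares $\Delta_p^2$ sum to $n\delta_p^2$ over the layers, and likewise for $\Delta_e^2$. By Cauchy--Schwarz, the products $\Delta_p\Delta_e$ therefore contribute at most $C\delta_p\delta_e$.

For the other terms, put $\beta_\ell=8064\Gamma L^22^\ell d/N$. The second constraint in \eqref{chooseR} implies $M\le\max\{1,\beta_\ell\}$. Let $\ell_0$ be the least integer $\ell\ge0$ with $\beta_\ell>1$. Then
\begin{equation}\label{ellzero}
2^{-\ell_0}\le\min\{1,CL^2d/N\},\qquad \log\beta_{\ell_0+k}\le k+t_0+C\sqrt L\quad(k\ge0),
\end{equation}
where the second bound uses $\beta_{\ell_0}\le\max\{2,\beta_0\}$.

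\emph{The terms $\varepsilon|S|$.} By maximality, $R'=\max\{2,2R\}$ violates a constraint in \eqref{chooseR}. If it satisfies the first two, then $\beta_\ell>1$ and $R'>L/(20\log\beta_\ell)$. Since $R\ge R'/2-1$, in all cases
\[
\varepsilon\le C\Big\{\exp(-c/\alpha_\ell)+N^{-1}+\mathbf 1_{\{\ell\ge\ell_0\}}\exp(-cL/\log\beta_\ell)\Big\}.
\]
The first term contributes at most $C(d/n)\sum_\ell\alpha_\ell^{-1}\exp(-c/\alpha_\ell)\le Cd/n$, because the $\alpha_\ell$ form a geometric sequence with ratio two. The second contributes at most $C/N$. For the third, write $\ell=\ell_0+k$ and split the sum at $k=\sqrt L$. By \eqref{layers} and \eqref{ellzero}, it contributes at most
\[
C2^{-\ell_0}\big\{\exp(-cH)+2^{-\sqrt L}\big\}\le C2^{-\ell_0}\exp(-cH).
\]
If $d\ge N$, this is at most $C\psi_c$. If $d<N$, then $H=\sqrt L$, and decreasing $c$ absorbs the factor $L^2$ in \eqref{ellzero}, giving the same bound.

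\emph{The terms $\tau^2\sqrt{|S|/\rho}$.} Layers with $\ell<\ell_0$ have $\tau=2$, so they contribute at most $CN^{-1/2}$. The others have $\tau^2\le4N^{0.1}$, so they contribute at most
\[
CN^{-0.4}2^{-\ell_0/2}\le CN^{-0.4}\min\{1,L\sqrt{d/N}\}.
\]
If $d\le N^{0.7}$, this is at most $CLN^{-0.55}\le CN^{-1/2}$. If $d>N^{0.7}$, it is at most $CN^{-0.4}\le C\psi_c$, because $\psi_c\ge N^{-0.3}\exp(-c\sqrt L)$.
\end{proof}

Theorem \ref{upper} also extends to long-tailed exposure. Suppose that $\rho_i\le p_i\le\Gamma\rho_i$ for known levels $\rho_i\ge\rho$, which may vary arbitrarily across pairs. Set $\omega_i=o_i/\rho_i$ and $q_i=p_i/\rho_i$, and replace $1/\hat p_i^j$ in $v_i$ by $\rho_i/\hat p_i^j$. The proof used \eqref{overlap} only through $0\le\omega_i\le1/\rho$ and $1\le q_i\le\Gamma$, so the same bound holds with $N=n\rho$.

\subsection{Limits of Multiple Robustness}
We next show that no estimator tolerates more candidates. For given $n,\rho,J,K$, define
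\[
\cR=\sup_{\text{candidates}}\ \inf_{\hat\cE}\ \sup\ \|\hat\cE-\cE_{ideal}\|.
\]
The estimator $\hat\cE$ may be randomized. The inner supremum is over all propensities and error distributions satisfying \eqref{overlap} and at least one of (a) and (b).

\begin{theorem}[Minimax Rate]\label{lower}
There are positive constants $c,C$, depending only on $\Gamma$, such that
\[
c\Big(\frac1{\sqrt N}+\frac dn+\psi_C\Big)\le\cR\le C\Big(\frac1{\sqrt N}+\frac dn+\psi_c\Big).
\]
The lower bound holds even for fixed errors $e_i\in\{0,1\}$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{upper}. For the lower bound, it suffices to treat each term separately, by placing priors on fixed instances.

\emph{The term $N^{-1/2}$.} Take $p_i=\hat p_i^1=\rho$, so that (a) holds. Draw $\Theta$ uniformly from $[0,1]$, and then draw the $e_i$ independently from $\mathrm{Bernoulli}(\Theta)$. Given $Z=\sum_io_i$, the expected posterior variance of $\Theta$ is $1/(6(Z+2))$. The posterior variance of $\cE_{ideal}$ is at least $(1-Z/n)^2$ times that of $\Theta$. By Jensen's inequality,
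\[
\cR^2\ge\E\frac{(1-Z/n)^2}{6(Z+2)}\ge\frac{(1-1/\Gamma)^2}{6(N+2)}.
\]
This proves the whole lower bound if $N$ is bounded or $d\le\sqrt N$. From now on, let $N$ be large in terms of $\Gamma$, and let $d>\sqrt N$.

\emph{A block construction.} Let $k=\lceil d/2\rceil-1\ge d/4$. Take disjoint blocks $D_1,\dots,D_k$ of $m$ pairs each, where $km\le n$. Outside the blocks, set $p_i=\rho$ and $e_i=0$. Within each block, $p_i$ and $e_i$ will be constant. If $J\ge K$, include $1$ and all $1+\mathbf 1_{D_j}$ among the inverse propensities, so that (a) holds. Otherwise, include all $\mathbf 1_{D_j}$ among the imputed errors, so that (b) holds.

For an integer $r\ge1$, consider the nodes $\xi_j=1+j(\Gamma-1)/r$, $0\le j\le r$. Let $\lambda_j=\prod_{l\ne j}\xi_l/(\xi_l-\xi_j)$ be the Lagrange weights for evaluation at zero. Then $\sum_j\lambda_j=1$, $\sum_j\lambda_j\xi_j^l=0$ for $1\le l\le r$, and
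\[
\sum_j|\lambda_j|\le\Big(\frac{\Gamma r}{\Gamma-1}\Big)^r\frac{2^r}{r!}\le\Lambda^r,\qquad \Lambda=\frac{6\Gamma}{\Gamma-1}.
\]
Let $\gamma=1/\sum_j|\lambda_j|\ge\Lambda^{-r}$, and let $\nu$ be the signed measure with mass $\gamma\lambda_j$ at $\xi_j$. Define two priors, indexed by a sign $\pm$. Independently in each block, choose $j$ with probability $\gamma|\lambda_j|$, and set $p_i=\rho\xi_j$ and $e_i=\mathbf 1_{\{\pm\lambda_j>0\}}$.

The set $O$ of observed pairs in a block has the same law under both priors, and the block's error is revealed only if $O\ne\emptyset$. The total variation distance between the two laws of one block's data is therefore
\[
\sum_{O\ne\emptyset}\Big|\int(\rho\xi)^{|O|}(1-\rho\xi)^{m-|O|}\,d\nu(\xi)\Big|
\le\sum_{l>r}\binom ml(2\Gamma\rho)^l .
\]
To see the inequality, expand the integrand as $\sum_{O'\supseteq O}(-1)^{|O'\setminus O|}(\rho\xi)^{|O'|}$, and note that terms with $|O'|\le r$ integrate to zero. Thus the distance $\mathrm{TV}$ between the laws of all the data is zero if $m\le r$, and is at most $k(2\Gamma\rho m)^{r+1}$ if $2\Gamma\rho m\le1$.

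Under the two priors, $\cE_{ideal}$ has means $km(1\pm\gamma)/(2n)$ and variance at most $km^2/(4n^2)$. If $k\gamma^2\ge32$, Chebyshev's inequality shows that it differs from its mean by at least $km\gamma/(4n)$ with probability at most $1/8$. Test between the priors by comparing $\hat\cE$ with the midpoint of the means. If $\mathrm{TV}\le1/4$, the two error probabilities sum to at least $3/4$. Hence, under one prior, $|\hat\cE-\cE_{ideal}|\ge km\gamma/(4n)$ with probability at least $1/4$. We conclude that
\begin{equation}\label{testing}
\cR\ge\frac{km\gamma}{8n}\qquad\text{if }k\gamma^2\ge32\text{ and }\mathrm{TV}\le1/4 .
\end{equation}

\emph{The term $d/n$.} Take $m=r=1$ in \eqref{testing}.

\emph{The term $\psi_C$.} Let $t=t_0+H$. Considering $t_0\ge\sqrt L$ and $t_0<\sqrt L$ separately gives $t\ge(t_0+\sqrt L)/2=L/(2H)$. Also $(d/N)\exp(-t)=\psi_1$. Choose
\[
m=\Big\lfloor\frac{\exp(-t)}{2\Gamma\rho}\Big\rfloor,\qquad r=\lceil2H\rceil+1 .
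\]
If $m=0$, then $d/n=\rho d/N\ge\psi_1/(2\Gamma)$, and the preceding bound suffices. Otherwise $\psi_1/(16\Gamma)\le km/n\le1$. Since $(r+1)t\ge L+t_0+\sqrt L/2$ and $k\le\exp(L+t_0)$, we have $\mathrm{TV}\le\exp(-\sqrt L/2)\le1/4$. Moreover, $k\gamma^2\ge\frac14\sqrt N\Lambda^{-4\sqrt L-4}\ge32$ for large $N$. Now \eqref{testing} gives $\cR\ge c\psi_1\Lambda^{-2H}=c\psi_C$ with $C=1+2\log\Lambda$.
\end{proof}

\begin{corollary}[Number of Admissible Candidates]
Along any sequence of problems with fixed $\Gamma$, we have $\cR\to0$ if and only if
\[
N\to\infty,\qquad J+K=o(n),\qquad J+K\le N^{1+o(1)} .
\]
Under these conditions, LMR is uniformly consistent over all instances satisfying \eqref{overlap} and either (a) or (b).
\end{corollary}
\begin{proof}
The first two conditions say that $N^{-1/2}+d/n\to0$. The third says that $t_0/L\to0$, which together with the first gives $H\to\infty$ and $\psi_c\to0$. If instead $t_0\ge\epsilon L$ along a subsequence, then $\psi_C\ge\exp(-C/\epsilon)$ on that subsequence.
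\end{proof}

For example, if $\rho=n^{-1/2}$, LMR is consistent with as many as $N\exp((\log N)^{0.9})$ arbitrary candidates, although only about $N$ ratings are observed. If $\rho$ is constant, the minimax rate is $n^{-1/2}+d/n$.

Theorem 1 of \citet{li} also asserts exact unbiasedness after sample splitting. When the weights in (a) are unknown, this property cannot hold for any estimator. This is why our guarantees concern the root mean squared error.

\begin{theorem}[No Exact Unbiasedness]
If $\hat p^1$ is constant, no estimator, randomized or not, is unbiased for $\cE_{ideal}$ on all instances satisfying \eqref{overlap} and (a).
\end{theorem}
\begin{proof}
Every constant propensity $p\in(\rho,\Gamma\rho)$ satisfies (a). Compare the fixed error vectors $(1,0,\dots,0)$ and $(0,\dots,0)$. Conditioning on the observed set shows that the difference between the two expectations of an integrable estimator is a polynomial in $p$. The terms with $o_1=0$ cancel, so this polynomial vanishes at $p=0$. It therefore cannot equal $1/n$ on an interval.
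\end{proof}

\section{Conclusion}
In this paper, we determine how many arbitrary candidate models multiple robust evaluation can tolerate. LMR attains this limit under the accuracy conditions of the original MR estimator, and has a product-form error when those conditions hold only approximately. Our contribution is theoretical: the constants are conservative, the folds in Lemma \ref{folds} can be found by exhaustive search, and we make no claim about running time or empirical performance. Two questions remain open here: the sharp constant in the exponent of $\psi_c$, and the optimal rate when $\Gamma$ grows with $N$.

\end{document}
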